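# Overlapping Confidence Sets in Distributionally Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust MDPs are known to be tractable when any two confidence sets of a state are nested or disjoint. We ask what happens when they overlap. Consider any number of balls, or strongly convex sets, of radius at most $\rho$, with a common point and a common confidence level $1-\varepsilon$. We show that if their intersection is at least $2\rho$ from the boundary of the support, they can be replaced by this intersection *at the same level*, without changing the worst-case performance of any strategy. This holds in every dimension, although the intersection may have probability zero. With any constant smaller than $2$, the problem is NP-hard. With no margin at all, the replacement moves the set of attainable mean parameters by at most $\rho\varepsilon$, and no polynomial-time method has a better constant unless P = NP.

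## I. Introduction

The parameters of a Markov Decision Process (MDP) [1] are rarely known exactly. Robust MDPs [2], [3], [4] guard against all parameter values in a given set. The distributionally robust MDPs of Xu and Mannor [5] use finer information: each state has an increasing chain of confidence sets, each containing the random parameters with a prescribed probability. Yu and Xu [6] also allow disjoint confidence sets and expectation constraints, using the ambiguity sets of Wiesemann, Kuhn and Sim [7]. Further formats are treated in [8].

The results of [6] need the *nesting condition*, under which any two confidence sets are nested or disjoint. This excludes a common situation. If several experts or data sets each supply a 95% region for the same parameters, the regions will typically overlap without being nested. It is tempting to treat their intersection as a 95% region. As a probability statement this is false, since twenty such regions can intersect in a set of probability zero. We ask whether it nevertheless gives the right strategy.

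Earlier work suggests that overlap is costly. Without the nesting condition, even emptiness of the ambiguity set is NP-hard to decide [7]. The conservative approximations in [7] split the sets into nested subfamilies, and can overstate the loss by an unbounded factor already for two discs (Example 1). Recent exact methods relax strict nestedness to weak nestedness [9]. The related problem of intersecting Wasserstein balls is NP-hard, and is tractable when the dimension or the number of sources is fixed [10]. The union bound multiplies $\varepsilon$ by the number of sets, and Helly-type arguments such as [11] only replace this factor by the dimension.

We show that for sufficiently curved sets no such factor is needed. Our contributions are as follows.

1. We weaken the nesting condition so that each confidence set may be a group of arbitrarily many overlapping sets. The problem is then solved exactly by a convex program of linear size (Theorems 1 and 2).
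2. Without any margin, and for unequal levels, we give an approximation whose error depends on neither the dimension nor the number of sets (Theorem 3).
3. We prove that the margin in the first result is the threshold of NP-hardness (Theorem 4). For equal levels, the error in the second is the best achievable in polynomial time (Theorem 5).

The main tool is a dimension-free inequality, Lemma 1. Its first step, which balances the centres of the active balls, is a classical device from proofs of Kirszbraun's theorem [12]. The no-dimension Helly theorems of [13] are related in spirit, but they bound the distance from a point to each set separately. To our knowledge the inequality is new.

Section II gives the model and assumptions. Section III treats the finite horizon case, and Section IV the infinite horizon case and the approximation. Section V contains the hardness results, and Section VI concludes.

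## II. Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball and $|\cdot|$ for its norm. We let $h_L(c)=\max_{x\in L}c\cdot x$, $t_+=\max(t,0)$ and $[n]=\{1,\dots,n\}$. Sums of sets are Minkowski sums.

The MDP has a finite state set $S$, finite action sets $A_s$, horizon $T$ and discount factor $\gamma$. The simplex on $A_s$ is $\Delta(s)$. The parameter $\xi_s=(p_s,r_s,u_s)$ of state $s$ consists of transition probabilities, rewards, and an optional auxiliary vector. It lies in an affine space, for instance the affine hull of its support. We equip this space with any inner product and identify it with $\mathbb R^d$.

Dropping the index $s$ on the right, the state-wise ambiguity set of [6] is

$$\mathcal C_s=\Big\{\mu:\ \mu(O^0)=1,\quad \mathbb E_\mu[F\xi]=f,\quad \mu(O^i)\in[\underline\alpha^i,\overline\alpha^i]\ \ \forall i\in[n]\Big\}.\tag{1}$$

The support $O^0$ and the confidence sets $O^i$ are compact and convex. We assume $\mathcal C_s\ne\emptyset$, and we define the *mean set* $\mathcal Z_s=\{\mathbb E_\mu\xi:\mu\in\mathcal C_s\}$.

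As in [5], [6], parameters are drawn independently across states and visits. A strategy is *distributionally robust* if it maximizes the worst-case expected total reward among all history-dependent randomized strategies. Let

$$Q_s(\xi,\pi_s,v)=\sum_a\pi_s(a)\Big[r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s')\Big],$$

$$\{\mathcal L_\pi v\}(s)=\inf_{\xi\in\mathcal Z_s}Q_s(\xi,\pi_s,v),\qquad \{\mathcal Lv\}(s)=\max_{\pi_s\in\Delta(s)}\{\mathcal L_\pi v\}(s).$$

For $T<\infty$, each state belongs to one stage, and the *S-robust value* $\tilde v$ is obtained by backward induction with $\mathcal L$. For $T=\infty$ and $\gamma<1$, it is the fixed point of $\mathcal L$. A maximizing $\pi_s$ is an *S-robust action*.

We use the following facts from [4], [5], [6]. The expected performance of a strategy depends on the distributions only through their means. If all $\mathcal Z_s$ are convex and compact, then S-robust actions form a distributionally robust strategy. In the discounted case, the worst-case value $v^\pi$ of a stationary strategy is then the fixed point of $\mathcal L_\pi$. It therefore suffices to understand $\mathcal Z_s$.

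**Definition 1.** A set is *$\rho$-round* if it is the intersection of a nonempty family of closed balls of radius $\rho$.

These are the strongly convex sets of [14]. Balls of radius at most $\rho$ are $\rho$-round. So are ellipsoids of any orientation whose semi-axes lie in $[b,a]$ with $a^2/b\le\rho$.

**Assumption 1 (Grouped nesting condition).** The sets of each state are partitioned into groups, which are the nodes of a rooted tree. The root $0$ consists of $O^0$ alone, with $\alpha_0=1$. The parent of node $j$ is denoted $j^-$.

1. The sets of group $j$ have the same lower bound $\alpha_j$ and a nonempty intersection $L_j$.
2. Either group $j$ is a single set, and we put $\rho_j=0$, or all its sets are $\rho_j$-round.
3. The sets $N_j=L_j+2\rho_j\mathbb B$ satisfy $N_j\subseteq L_{j^-}$ for $j\neq0$, and $N_j\cap N_k=\emptyset$ for siblings $j,k$. If some upper bound in (1) is less than one, each $N_j$ with $j\ne0$ lies in the interior of $L_{j^-}$.

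The nesting condition of [6] is the case in which all groups are single sets. Our second assumption needs no margin and allows unequal levels.

**Assumption 2 (Common point).** For each state, (1) has no expectation constraint and no upper bounds. The sets $O^1,\dots,O^n$ are $\rho_s$-round and have a common point in $O^0$.

Finding a common point is a convex feasibility problem. One exists if all levels exceed $d/(d+1)$, by Helly's theorem. One also exists if all levels exceed $1/2$ and some admissible distribution is centrally symmetric, because each set then meets its own reflection and so contains the centre.

## III. Finite Horizon Distributionally Robust MDPs

This section shows that a group of overlapping sets acts exactly like its intersection. Under Assumption 1, define from the leaves upward

$$m_j=\max\Big\{\alpha_j,\sum_{k:\,k^-=j}m_k\Big\},\qquad w_j=m_j-\sum_{k:\,k^-=j}m_k .$$

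The following is our main result. For a chain of single sets, the Minkowski sum in it goes back to [5].

**Theorem 1.** *Under Assumption 1,*

$$\mathcal Z_s=\Big\{\xi\in\sum_jw_jL_j:\ F\xi=f\Big\}.\tag{2}$$

*Consequently, replacing each group $j$ by the single constraint $\mu(L_j)\ge\alpha_j$ leaves the worst-case performance of every strategy unchanged, and the S-robust strategy of the resulting model is distributionally robust for the original one.*

*Proof.* We first show that, for a linear objective, many round sets can be violated no more profitably than one. We then apply this at each node of the tree.

**Lemma 1.** *Let $O$ be compact and convex, let $O^1,\dots,O^n$ be $\rho$-round, and let $L=O\cap O^1\cap\dots\cap O^n$ be nonempty. Let $\xi$ be a random point of $O$ with $\mathbb P(\xi\notin O^i)\le\varepsilon$ for all $i$. For a unit vector $c$, put $G=(c\cdot\xi-h_L(c))_+$. Then*

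*(a) $\mathbb E\min(G,2\rho)\le2\rho\varepsilon$;*

*(b) $\mathbb E\min(G,R)\le(R+\rho)\varepsilon$ for every $R\ge0$.*

*Proof.* Scale and translate so that $\rho=1$ and the origin maximizes $c\cdot x$ over $L$. We may assume that $c\cdot x_0>0$ for some $x_0\in O$, since otherwise $G=0$. Let $D=\{x\in O:c\cdot x\ge0\}$.

Let $C$ be the set of centres of the unit balls that contain at least one $O^i$. It is a compact subset of $\mathbb B$. The function $\phi(x)=\max_{z\in C}|x-z|$ satisfies $\{\phi\le1\}=\bigcap_iO^i$. We have $\phi\ge1$ on $D$. Otherwise a small step towards $x_0$ would produce a point of $L$ with $c\cdot x>0$. In particular, $C_0=\{z\in C:|z|=1\}$ is nonempty.

No $x\in D$ has $x\cdot z>0$ for all $z\in C_0$. Indeed, $x\cdot z$ would then be bounded away from zero on a neighbourhood of $C_0$, while $|z|$ is bounded away from one on the rest of $C$. This would give $\phi(\theta x)<1$ for small $\theta>0$.

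The minimax theorem on $D\times\operatorname{conv}C_0$ therefore yields a finite convex combination $\bar z=\sum_j\lambda_jz_j$, with $z_j\in C_0$, such that

$$x\cdot\bar z\le0\qquad\forall x\in D.\tag{3}$$

Let $B_j=\{x:|x|^2\le2x\cdot z_j\}$ be the unit ball centred at $z_j$, and let $\chi_j$ be the indicator of its complement. Each $B_j$ contains some $O^i$, so $\mathbb E\chi_j(\xi)\le\varepsilon$. Below, $x\in O$ and $g=c\cdot x$.

(a) Put $\omega_j=\lambda_j(1-c\cdot z_j)\ge0$. These weights are not all zero, since $\bar z=c$ would contradict (3) at $x_0$. It suffices to prove

$$\min(g_+,2)\sum_j\omega_j\le2\sum_j\omega_j\chi_j(x)\tag{4}$$

and take expectations. This is clear if $g\le0$. It is also clear if $g>2$, as then $\chi_j(x)=1$ for all $j$. For $0<g\le2$, let $\tau=2g(2-g)/|x|^2$. We claim that

$$(1-c\cdot z_j)\big(2\chi_j(x)-g\big)+\tau\,x\cdot z_j\ge0.\tag{5}$$

If $x\in B_j$, then $g\le1+c\cdot z_j$, so

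$$g(1-c\cdot z_j)\le g(2-g)=\tau|x|^2/2\le\tau\,x\cdot z_j .$$

If $x\notin B_j$, the left side of (5) equals $(2-g)(1-c'\cdot z_j)$, where $c'=c-2gx/|x|^2$. This vector is a reflection of $c$, so $|c'|=1$ and (5) holds again. Averaging (5) with the weights $\lambda_j$ and using (3) gives (4).

(b) Put $y_j=z_j-\bar z$. Then $\sum_j\lambda_jy_j=0$ and $\sum_j\lambda_j|y_j|^2\le1$. Suppose $g>0$, and let

$$\Lambda=\sum_{j:\,x\in B_j}\lambda_j,\qquad y=\sum_{j:\,x\in B_j}\lambda_jy_j=-\sum_j\lambda_j\chi_j(x)y_j .$$

By (3), $x\in B_j$ implies $|x|^2\le2x\cdot y_j$. Hence $\Lambda|x|^2\le2x\cdot y$, which gives $|\Lambda x-y|\le|y|$. Therefore

$$\Lambda g\le|y|+c\cdot y\le\sum_j\lambda_j\chi_j(x)\big(|y_j|-c\cdot y_j\big).$$

Since $\min(g,R)\le\Lambda g+(1-\Lambda)R$, we obtain

$$\min(g_+,R)\le\sum_j\lambda_j\big(R+|y_j|-c\cdot y_j\big)\chi_j(x).$$

The coefficients on the right are nonnegative, so this also holds for $g\le0$. They sum to at most $R+1$. Taking expectations proves (b). ∎

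We return to the theorem. The constraint $\mathbb E[F\xi]=f$ involves only the mean. It thus suffices to show that the distributions satisfying the other constraints have mean set $\sum_jw_jL_j$.

Let $\mu$ be such a distribution. Every set $O^i$ of group $j$ satisfies $L_j\subseteq O^i\subseteq N_j$, because a $\rho_j$-round set has diameter at most $2\rho_j$. Also, $L_j$ contains the disjoint sets $N_k$ of its children. By induction from the leaves, $\mu(O^i)\ge m_j$. Hence $m_j\in[\underline\alpha^i,\overline\alpha^i]$, and $\sum_jw_j=m_0=1$.

Fix a unit vector $c$. Let $h_j=h_{L_j}(c)$ and, for $j\ne0$, let $R_j=h_{j^-}-h_j\ge2\rho_j$. Apply Lemma 1(a) to $\mu$ conditioned on $N_j$, where $G\le2\rho_j$. This gives

$$\int_{N_j}(c\cdot x-h_j)_+\,d\mu\le2\rho_j\big(\mu(N_j)-m_j\big)\le R_j\big(\mu(N_j)-m_j\big).$$

The same bound is trivial if the group is a single set or $\mu(N_j)=0$. It follows that

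$$\begin{aligned}
\int_{N_j}(h_{j^-}-c\cdot x)\,d\mu
&=R_j\mu(N_j)-\int_{N_j}(c\cdot x-h_j)_+\,d\mu+\int_{N_j}(h_j-c\cdot x)_+\,d\mu\\
&\ge R_jm_j+\sum_{k:\,k^-=j}\int_{N_k}(h_j-c\cdot x)\,d\mu .
\end{aligned}$$

We have $h_0-c\cdot x\ge0$ on $O^0$. Iterating the last inequality from the children of the root therefore yields

$$c\cdot\mathbb E_\mu\xi\le h_0-\sum_{j\ne0}R_jm_j=\sum_jw_jh_j .$$

As $c$ was arbitrary, $\mathbb E_\mu\xi\in\sum_jw_jL_j$.

Conversely, take any points $x_j\in L_j$. Each $x_j$ is the mean of a distribution $\nu_j$ on the boundary of $L_j$. Let $\mu=\sum_jw_j\nu_j$. A set $O^i$ of group $j$ contains $L_k$ for all $k$ in the subtree of $j$, so $\mu(O^i)\ge m_j\ge\alpha_j$. If there are upper bounds, the inclusions in Assumption 1 are strict, and no other $\nu_k$ charges $N_j$. Then $\mu(O^i)=m_j\le\overline\alpha^i$. Thus $\sum_jw_jx_j$ is attained, which proves (2).

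The model with the constraints $\mu(L_j)\ge\alpha_j$ has the same sets $L_j$ and weights $w_j$, and hence the same compact convex mean set. The remaining claims follow from Section II. ∎

We next turn to computation.

**Theorem 2.** *Under Assumption 1, $\{\mathcal Lv\}(s)$ is the optimal value of*

$$\begin{aligned}
\underset{t,\ \xi,\ (x_j)}{\text{minimize}}\quad&t\\
\text{subject to}\quad&r(s,a)+\gamma\textstyle\sum_{s'}p(s'|s,a)v(s')\le t,\qquad a\in A_s,\\
&\xi=(p_s,r_s,u_s)=\textstyle\sum_jw_jx_j,\qquad F\xi=f,\\
&x_j\in O^i\quad\text{for every set }O^i\text{ of every group }j.
\end{aligned}$$

*The maximizing actions $\pi_s$ are the Lagrange multipliers of the first family of constraints.*

*Proof.* By (2), the last two lines say that $\xi\in\mathcal Z_s$. Dualizing only the first family gives $\max_{\pi_s\in\Delta(s)}\min_{\xi\in\mathcal Z_s}Q_s(\xi,\pi_s,v)$. There is no duality gap, because $Q_s$ is biaffine in $(\xi,\pi_s)$ and both sets are convex and compact. ∎

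Each confidence set appears once in this program. For ellipsoids and a polyhedral support it is a second-order cone program of linear size. The following examples show the role of each hypothesis.

**Example 1 (Margin).** Let $O^\pm$ be the unit discs centred at $(\pm1,0)$, each at level $1-\varepsilon\ge1/2$. Their intersection is the origin. Let $O^0=[-2,2]\times[-R,R]$ with $R\ge1$. The intersection model allows a mean second coordinate of at most $R\varepsilon$. However, mass $\varepsilon$ at each of $(\pm1,1)$ and the rest at the origin is admissible, and it gives $2\varepsilon$. So (2) fails for every margin $R<2$. At $R=1$ the error is $\rho\varepsilon$.

Now let $O^0=R\mathbb B$ with $R\ge2$, so that the true maximum is $R\varepsilon$. Treating the discs separately only confines the mean to $\bigcap_\pm\big((1-\varepsilon)O^\pm+\varepsilon O^0\big)$. For a bilinear objective, the splitting bounds of [7] cannot improve on this set. Its height is at least $\sqrt{2R\varepsilon(1-\varepsilon)}$.

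**Example 2 (Linearity).** In $\mathbb R^{20}$, let $O^i=-e_i+\sqrt2\,\mathbb B$, and let $\xi$ be uniform on the basis vectors $e_1,\dots,e_{20}$. Each ball has probability $0.95$. Their intersection $L$ contains the origin, yet $\operatorname{dist}(\xi,L)\ge2-\sqrt2>0.58$ surely. With $O^0=L+2\sqrt2\,\mathbb B$, the intersection model would give $\mathbb E\operatorname{dist}(\xi,L)<0.15$. Thus Theorem 1 fails for convex costs. It holds for MDPs because $Q_s$ is affine in the parameters.

**Example 3 (Curvature).** For $\ell_1$ balls the margin must grow linearly with the dimension. Delete the all-ones row and column of a normalized Hadamard matrix of order $d+1$. The remaining rows $\sigma_i\in\{\pm1\}^d$ satisfy $\sum_i\sigma_i=-\mathbf 1$ and $\sigma_i\cdot\mathbf 1=\sigma_i\cdot\sigma_j=-1$ for $i\ne j$.

Let $O^i=\{x:\|x-\sigma_i\|_1\le d\}$, with intersection $L\ni0$. We have $\|x-\sigma_i\|_1\ge d-\sigma_i\cdot x$, with equality on $[-1,1]^d$. Summing over $i$ gives $h_L(\mathbf 1)=0$. The point $x_i=(\mathbf 1-\sigma_i)/2$ lies in every $O^j$ with $j\ne i$. Mass $\varepsilon\le1/d$ at each $x_i$ and the rest at the origin gives $\mathbb E[\mathbf 1\cdot\xi]=\varepsilon d(d+1)/2$.

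If $O^0$ is $L$ enlarged by $\kappa\ge1$ radii in the $\ell_1$ norm, the intersection model gives at most $\varepsilon\kappa d$. Exactness thus requires $\kappa\ge(d+1)/2$.

## IV. Infinite Horizon Distributionally Robust MDPs

Let $T=\infty$ and $\gamma<1$. Identity (2) concerns a single state, so Theorems 1 and 2 hold unchanged, and value iteration computes $\tilde v$. However, the margin can fail when transition probabilities are near zero, and different sources may report different levels. We now treat both cases.

Under Assumption 2, order the sets so that the numbers $\varepsilon_i=1-\underline\alpha^i$ are nondecreasing. Put $\varepsilon_0=0$ and $\varepsilon_{n+1}=1$, and define

$$\widehat{\mathcal Z}_s=\sum_{k=0}^n(\varepsilon_{k+1}-\varepsilon_k)\,\big(O^0\cap\dots\cap O^k\big),\qquad\delta_s=\rho_s(2\varepsilon_n-\varepsilon_1).$$

This is the mean set of the chain obtained by intersecting each set with all its predecessors, so Theorem 2 applies to it. Let $\hat v$ and $\hat\pi$ be the S-robust value and a stationary S-robust strategy of this nested model. Let $\mathrm{Lip}_s$ be the Lipschitz constant of $\xi\mapsto Q_s(\xi,\hat\pi_s,\hat v)$.

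**Theorem 3.** *Under Assumption 2, $\widehat{\mathcal Z}_s\subseteq\mathcal Z_s\subseteq\widehat{\mathcal Z}_s+\delta_s\mathbb B$. For equal levels, $\delta_s=\rho_s\varepsilon$. Moreover, at every state,*

$$\hat v-\frac{\max_s\delta_s\mathrm{Lip}_s}{1-\gamma}\ \le\ v^{\hat\pi}\ \le\ \tilde v\ \le\ \hat v .$$

*Proof.* Placing mass $\varepsilon_{k+1}-\varepsilon_k$ in $O^0\cap\dots\cap O^k$ for each $k$ gives $O^i$ mass at least $1-\varepsilon_i$. This proves the first inclusion.

For the second, fix $\mu\in\mathcal C_s$ and a unit vector $c$. Let $L=O^0\cap\dots\cap O^n$ and $R=h_{O^0}(c)-h_L(c)$, and let $G$ be as in Lemma 1. Then $G\le R$ and $h_{\widehat{\mathcal Z}_s}(c)\ge h_L(c)+\varepsilon_1R$. It suffices to show $\mathbb EG-\varepsilon_1R\le\delta_s$.

If $R\le\rho_s$, Lemma 1(b) gives

$$\mathbb EG-\varepsilon_1R\le\rho_s\varepsilon_n+R(\varepsilon_n-\varepsilon_1)\le\delta_s .$$

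If $R>\rho_s$, note that $G>2\rho_s$ forces $\xi\notin O^1$. Lemma 1(a) then gives $\mathbb EG\le2\rho_s\varepsilon_n+\varepsilon_1(R-2\rho_s)_+$. Hence

$$\mathbb EG-\varepsilon_1R\le2\rho_s\varepsilon_n-\varepsilon_1\min(R,2\rho_s)\le\delta_s .$$

The set $\mathcal Z_s$ is convex. It is compact because lower bounds on the probabilities of closed sets survive weak limits. The two inclusions give $\mathcal L\hat v\le\hat v$ and $\mathcal L_{\hat\pi}\hat v\ge\hat v-\max_s\delta_s\mathrm{Lip}_s$. Both operators are monotone, and adding a constant $t$ to the argument adds $\gamma t$ to the result. Iterating the two inequalities proves the bounds on the values. ∎

**Remark 1.** For a finite horizon, the same argument bounds the loss by the discounted sum over stages of the largest $\delta_s\mathrm{Lip}_s$ in each stage.

## V. Hardness

Example 1 shows that the constants in Theorems 1 and 3 are sharp for the intersection model. We now show that they are sharp for every efficient method.

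Both reductions use one decision state with one action. The reward is $-g$, where $g$ is the first coordinate of a random vector $x$, and the other coordinates form the auxiliary vector. The S-robust value is then $-\max_\mu\mathbb E_\mu g$, and $\mathrm{Lip}_s=1$. There are no upper bounds or expectation constraints. For a linear form $\ell$, let

$$B(\ell)=\{x:|x|^2/2\le\ell(x)\}.$$

This is the ball through the origin whose centre is the coefficient vector of $\ell$.

**Theorem 4.** *Fix $0\le\kappa<2$ and a rational $\varepsilon\in(0,1/3]$. Computing the S-robust value to inverse-polynomial accuracy is NP-hard, even if all confidence sets are balls of radius at most $\rho$ at level $1-\varepsilon$, and their intersection $L$ is nonempty with $L+\kappa\rho\mathbb B\subseteq O^0$.*

*Proof.* It is NP-hard to decide whether a 3-uniform hypergraph has a 2-colouring with no monochromatic edge [15]. We encode colours by signs, in the manner of [16]. Let the hypergraph have $n$ vertices and $m\ge1$ edges. Let $P\ge2m+1$ be the least integer for which $\rho=1+2/P^2$ satisfies $\kappa\rho\le2$. Set

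$$M=10(n+1),\qquad\eta=\frac1{MP},\qquad\zeta=\frac1{2(n+1)} .$$

Let $x=(g,t,y)\in\mathbb R^{2+n}$ and $O^0=2\mathbb B$. For edges $e$ and vertices $i$, define

$$\ell_0=-g+\eta t,\qquad\ell_e^\pm=-g+\eta\Big(6t\pm M\sum_{i\in e}y_i\Big),\qquad\ell_i^\pm=g+\eta(-3t\pm My_i).$$

The confidence sets are the $2m+1$ *lower* balls $B(\ell_0),B(\ell_e^\pm)$ and the $2n$ *upper* balls $B(\ell_i^\pm)$. Their radii are at most $\sqrt{1+4/P^2}\le\rho$.

We have $\ell_i^++\ell_i^-+2\ell_0=-4\eta t$ and $\ell_i^++\ell_i^-+\ell_e^++\ell_e^-=6\eta t$. Both are at least $2|x|^2$ on $L$. Hence $L=\{0\}$, and the margin condition holds.

Suppose $\sigma\in\{\pm1\}^n$ is a proper colouring. Let

$$x^\pm=\big(\eta^2(1-\zeta)/2,\ \eta,\ \pm4\eta\sigma/M\big).$$

Since $\eta^2/4+16n/M^2\le\zeta$, we have $|x^\pm|^2/2\le\eta^2(1+\zeta)/2=\ell_0(x^\pm)$. At either point, all edge forms are at least $\ell_0$, because $|\sum_{i\in e}\sigma_i|=1$. So is each vertex form whose sign is that of $y_i$. Thus every lower ball contains both points, and every upper ball contains at least one.

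The point $(2,0,0)$ lies in every upper ball. Mass $\varepsilon$ at each of these three points, with the rest at the origin, is therefore admissible. It gives

$$\mathbb Eg=2\varepsilon+\varepsilon\eta^2(1-\zeta).$$

Now suppose there is no proper colouring. Let $x\in O^0$ lie outside exactly $a$ lower and $b$ upper balls. We claim that

$$g\le\frac{2a}{2m+1}+\frac{\eta^2b}{2(n+1)} .\tag{6}$$

If $a=2m+1$, this follows from $g\le2$. If $0<a<2m+1$, then $x$ lies in some lower ball, so $g\le\rho-1\le2/(2m+1)$.

It remains to treat $a=0$ and $g>0$. From $B(\ell_0)$ we get $g\le\eta t-t^2/2$, so $t>0$ and $g\le\eta^2/2$. From $B(\ell_e^\pm)$ we get $|M\sum_{i\in e}y_i|<6t$. If $x\in B(\ell_i^\pm)$, then $\ell_i^\pm+\ell_0\ge0$ gives $\pm My_i\ge2t$. So $x$ lies in at most one of the two balls of each vertex. If it lay in one for every vertex, the signs of $y$ would be a proper colouring. Hence $b\ge n+1$, which proves (6).

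Taking expectations in (6) gives $\mathbb Eg\le2\varepsilon+\varepsilon\eta^2(1-2\zeta)$. The two cases differ by the inverse-polynomial amount $\varepsilon\eta^2\zeta$. ∎

For equal levels, Theorem 3 places the value of a one-state instance in an interval of length $\rho\varepsilon$. The next result shows that this length is optimal.

**Theorem 5.** *Fix $\delta\in(0,1)$. Consider one-state instances as above, with a polyhedral support and balls of radius at most $\rho$ that have a common point in it. All levels equal $1-\varepsilon$, and $\varepsilon$ is part of the input. Unless P = NP, no polynomial-time algorithm always returns an interval of length at most $(1-\delta)\rho\varepsilon$ that contains the S-robust value.*

*Proof.* We use the following consequence of the main theorem of Guruswami and Lee [17]. For every fixed $K\ge2$, it is NP-hard to distinguish between these two cases for a $2K$-uniform hypergraph:

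- (i) The vertices can be partitioned into sets $V_1,\dots,V_K$, each of which meets every edge.
- (ii) Every set that meets all edges contains at least half of the vertices.

Let $\beta=1+1/K$, and fix $K$ so large that $(1-\delta)\beta<1-3/K$. Given a hypergraph with $n$ vertices, put

$$\theta=\frac1{Kn},\qquad M=32K^3n,\qquad k=KM,\qquad\varepsilon=\frac1k,\qquad\rho=\beta k .$$

The vector $x$ has coordinates $g$, then $t_b$ for $b=(a,l)\in[M]\times[K]$, and then $y_{a,i}$ for $(a,i)\in[M]\times[n]$. The support consists of the points with all coordinates in $[0,1]$ and

$$\sum_{i\in e}y_{a,i}\ge\theta\,t_{(a,l)}\qquad\text{for all }a,\ l\text{ and edges }e.\tag{7}$$

Let $D_b=\sum_{b'}t_{b'}-kt_b$. The confidence sets are the $k$ balls $B(\beta D_b)$, called the first kind, and the $Mn$ balls $B(2g-My_{a,i})$, called the second kind. All contain the origin and have radius at most $\rho$.

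In case (i), define a point $x_b$ for each $b=(a,l)$ by $g=t_b=1$ and $y_{a,i}=\theta$ for $i\in V_l$, with all other coordinates zero. It satisfies (7) and $|x_b|^2/2\le\beta\le2$. It therefore lies in every ball, except possibly $B(\beta D_b)$ and the balls indexed by $(a,i)$ with $i\in V_l$. Each ball misses at most one of these $k$ points. Their uniform distribution is admissible and has $\mathbb Eg=1$.

In case (ii), let $x\in O^0$ lie outside exactly $j$ balls of the first kind and $j'$ of the second. We claim that

$$g\le\frac jK+\frac{2j'}n .\tag{8}$$

We may assume $j<Kg$, so that $g>0$ and $j\le k/2$. Each ball of the first kind that contains $x$ has $D_b\ge g^2/4$. Also $\sum_bD_b=0$ and $-D_b\le kt_b$. Hence the coordinates $t_b$ of the other $j$ balls sum to at least $g^2/8$. Some $b=(a,l)$ thus has $t_b\ge g/(8K)$.

By (7), every edge contains a vertex $i$ with $y_{a,i}\ge\theta g/(16K^2)=2g/M$. The ball indexed by $(a,i)$ misses $x$ for each such vertex. These vertices meet all edges, so $j'\ge n/2$. As $g\le1$, this proves (8).

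Taking expectations in (8) gives $\mathbb Eg\le k\varepsilon/K+2M\varepsilon=3/K$. Since $\rho\varepsilon=\beta$, an interval of length $(1-\delta)\rho\varepsilon<1-3/K$ would distinguish the two cases. ∎

## VI. Conclusion

We showed that curvature can replace nesting in distributionally robust MDPs. Round confidence sets with a common level and a common point may be intersected with no correction for their number or for the dimension. The result is exact when the margin is at least one diameter, and the problem is NP-hard for any smaller fraction of a diameter. Without a margin, the error is at most $\rho\varepsilon$, which is optimal for polynomial-time methods unless P = NP.

Two questions remain. For unequal levels, our bounds place the best polynomial-time error between $\rho\varepsilon_n$ and $2\rho\varepsilon_n$ without determining the constant. Our accuracy guarantees also do not cover overlapping sets that have no common point.

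## References

[1] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[2] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Oper. Res.*, vol. 53, 2005.

[3] G. Iyengar, "Robust dynamic programming," *Math. Oper. Res.*, vol. 30, 2005.

[4] W. Wiesemann, D. Kuhn, and B. Rustem, "Robust Markov decision processes," *Math. Oper. Res.*, vol. 38, 2013.

[5] H. Xu and S. Mannor, "Distributionally robust Markov decision processes," *Math. Oper. Res.*, vol. 37, 2012.

[6] P. Yu and H. Xu, "Distributionally robust counterpart in Markov decision processes," *IEEE Trans. Autom. Control*, vol. 61, 2016; arXiv:1501.07418.

[7] W. Wiesemann, D. Kuhn, and M. Sim, "Distributionally robust convex optimization," *Oper. Res.*, vol. 62, 2014.

[8] Z. Chen, P. Yu, and W. B. Haskell, "Distributionally robust optimization for sequential decision making," arXiv:1801.04745.

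[9] D. Bertsimas, J. Brugman, D. den Hertog, and J. S. H. van Leeuwaarden, "Distributionally robust optimization with general uncertainty structure," Optimization Online, 2026.

[10] Y. Rychener, A. Esteban-Pérez, J. M. Morales, and D. Kuhn, "Wasserstein distributionally robust optimization with heterogeneous data sources," arXiv:2407.13582.

[11] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, vol. 102, 2005.

[12] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[13] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai, "Theorems of Carathéodory, Helly, and Tverberg without dimension," arXiv:1806.08725.

[14] J.-P. Vial, "Strong convexity of sets and functions," *J. Math. Econ.*, vol. 9, 1982.

[15] L. Lovász, "Coverings and colorings of hypergraphs," in *Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory and Computing*, 1973.

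[16] A. Blum and R. L. Rivest, "Training a 3-node neural network is NP-complete," *Neural Networks*, vol. 5, 1992.

[17] V. Guruswami and E. Lee, "Strong inapproximability results on balanced rainbow-colorable hypergraphs," *Combinatorica*, vol. 38, 2018; ECCC TR14-043.
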